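\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\varepsilon}

\title{Estimating gradient densities of Sobolev functions\\ from the power spectrum at the finest resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a real function on a bounded smooth domain in $\R^d$, and let $P_\tau$ be the normalized power spectrum of $\exp(iS/\tau)$. The average of $P_\tau$ over a bin of width $\alpha$ is known to recover the probability density of $\nabla S$ if first $\tau\to0$ and then $\alpha\to0$. We prove that the two limits can be taken together at almost every frequency, provided only that $\tau/\alpha\to0$. This holds for every $S\in W^{2,p}$ with $p\ge1$ and $p>d/2$, without any nondegeneracy assumption. The bin condition cannot be relaxed, and the result fails for $p<d/2$. Under the same hypothesis we establish the stationary phase formula at almost every frequency, although the gradient may be unbounded and the stationary points infinite in number. It follows that averaging in $1/\tau$ recovers the density with no bins at all.
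\end{abstract}

\section{Introduction}

The distribution of the gradient of a function can be estimated without differentiating the function. Let $X$ be uniformly distributed on a bounded domain $\Omega\subset\R^d$, write $s=\nabla S$, and let $P$ be the density of $Y=s(X)$. The \emph{wave function method} of Gurumoorthy, Rangarajan and Banerjee \cite{GRB} estimates $P$ by the power spectrum $P_\tau=|F_\tau|^2$, where
\begin{equation}
F_\tau(u)=\frac{1}{(2\pi\tau)^{d/2}|\Omega|^{1/2}}\int_\Omega e^{i\varphi_u(x)/\tau}\,dx,
\qquad \varphi_u(x)=S(x)-u\cdot x .
\end{equation}
For a thrice differentiable function on an interval with $S''\ne0$ almost everywhere, their main theorem states that
\begin{equation}\label{eq:old}
\lim_{\alpha\to0}\frac1\alpha\lim_{\tau\to0}\int_u^{u+\alpha}P_\tau(v)\,dv=P(u),
\qquad u\notin\mathcal C\equiv s\big(\{S''=0\}\cup\partial\Omega\big).
\end{equation}
They point out that the limits cannot be reversed.

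An iterated limit does not tell us how narrow the bins may be at a given $\tau$. We answer this question in every dimension. If $S\in W^{2,p}(\Omega)$ with $p\ge1$ and $p>d/2$, then Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\lim_{\alpha\to0,\ \tau/\alpha\to0}\ \fint_{u+\alpha D}P_\tau(v)\,dv=P(u)
\qquad\text{for almost every }u.
\end{equation}
Here $\fint$ denotes an average, and the bin shape $D$ is any bounded Jordan measurable set of positive measure. On an interval with $S\in C^2$, the conclusion holds at every $u\notin\mathcal C$, so it contains \eqref{eq:old}. Theorem~\ref{thm:sharp} shows that neither the bin condition nor the exponent $d/2$ can be improved. The one-dimensional case is elementary, and the main work concerns $d\ge2$.

The following points place the result among earlier ones.
\begin{itemize}
\item Gurumoorthy, Rangarajan and Corring \cite{GRC} extend the iterated limit to higher dimensions. They assume about $d/2+1$ continuous derivatives, an almost everywhere invertible Hessian, and conditions at the boundary. Gurumoorthy and Rangarajan \cite{GR} obtain an $O(1/N)$ error from $N$ samples in one dimension, for a fixed bin.
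\item Weak convergence of $P_\tau(v)\,dv$ to the law of $Y$ is classical. See Lions and Paul \cite{LP}, and Werner \cite[Theorem 13]{We}, who needs only differentiability almost everywhere. It accounts for the inner limit in \eqref{eq:old}, but gives no admissible rate at which the bins may shrink.
\item Up to normalization, $F_\tau(u)$ is the Fourier transform along a ray of a measure on the graph of $S$. Bounds along almost every ray go back to Randol \cite{Ra} and Svensson \cite{Sv} for smooth convex bodies, and arbitrary planar convex bodies are treated in \cite{BCIPT}. The estimates of \cite{BHI,IMM} allow rough boundaries in all dimensions, but concern the mean square over directions at a fixed frequency. We need asymptotics along individual rays, uniformly in the bin width, for graphs that need not be convex or even Lipschitz.
\item Mollifying a rough phase at a frequency-dependent scale is a standard device. Our count of nearly critical values follows the spirit of Yomdin's quantitative Sard theorem \cite{Yo}. The exponent $d/2$ comes from balancing this count against a square function estimate.
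\end{itemize}

\subsection{Motivation from quantum mechanics}

With $\tau$ in the role of Planck's constant, $P_\tau$ is the momentum density of a particle confined to $\Omega$, and $P$ is its classical counterpart. Two distant positions with the same classical momentum produce interference fringes spaced about $\tau$ apart. Equation~\eqref{eq:new} says that any detector too coarse to resolve these fringes reports the classical density.

\section{Existence of the density function}

Throughout, $\Omega$ is a bounded domain with $C^\infty$ boundary (an interval if $d=1$), and
\begin{equation}\label{eq:hyp}
S\in W^{2,p}(\Omega;\R),\qquad p\ge1,\quad p>d/2 .
\end{equation}
We may take $p<\infty$ and extend $S$ to a compactly supported element of $W^{2,p}(\R^d)$. It is continuous by the Sobolev embedding. We write $\M$ for the Hardy--Littlewood maximal operator.

Let $\mathcal L$ be the set of Lebesgue points of $D^2S$ in $\Omega$. At $x\in\mathcal L$, the value $s(x)$ is defined as the limit of the averages of $s$ over small balls. Put
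\[
\mathcal B\equiv\{x\in\mathcal L:\det D^2S(x)=0\},\qquad
\mathcal A_u\equiv\{x\in\mathcal L\setminus\mathcal B:s(x)=u\}.
\]
Denote the points of $\mathcal A_u$ by $x_k$, and set
\[
A_k=D^2S(x_k),\qquad c_k=e^{i\pi\operatorname{sgn}(A_k)/4}\,|\det A_k|^{-1/2},
\]
where $\operatorname{sgn}$ is the signature. We do not assume that $|\mathcal B|=0$. From now on, $P$ is the density of the absolutely continuous part of the law of $Y$.

\begin{lemma}[Taylor Lemma]\label{lem:taylor}
For $x\in\mathcal L$, the functions $y\mapsto r^{-2}\big(S(x+ry)-S(x)-r\,s(x)\cdot y\big)$ converge to $\frac12y\cdot D^2S(x)y$ in $W^{1,1}_{\rm loc}$ as $r\to0$.
\end{lemma}

\begin{lemma}[Density Lemma]\label{lem:density}
For almost every $u$, the set $\mathcal A_u$ is at most countable, the values $\varphi_u(x_k)$ are distinct, and
\begin{equation}\label{eq:density}
\sum_k|c_k|<\infty,\qquad
|\Omega|P(u)=\sum_k|c_k|^2=\lim_{r\to0}\frac{|\{x\in\Omega:|s(x)-u|\le r\}|}{|B(0,r)|}.
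\end{equation}
The law of $Y$ is absolutely continuous if and only if $|\mathcal B|=0$.
\end{lemma}

The next two lemmas are needed only when $d\ge2$, in which case $p>1$. Fix a real $\zeta\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of orders one and two. Let $S_\e=S*\e^{-d}\zeta(\cdot/\e)$ and $s_\e=\nabla S_\e$. Fix $q\in(d/2,p)$ and define
\begin{equation}\label{eq:H}
\beta_\e=\frac{|S-S_\e|}{\e^2}+\frac{|s-s_\e|}{\e},\qquad
H=1+\M(|s|+|D^2S|)+\Big(\sum_{\e\in2^{\mathbb Z}}\beta_\e^2\Big)^{1/2},\qquad
\omega=\M(H^q).
\end{equation}

\begin{lemma}[Square Function Lemma]\label{lem:square}
We have $H-1\in L^p(\R^d)$ and $\omega\in L^{p/q}_{\rm loc}(\R^d)$.
\end{lemma}

\begin{lemma}[Covering Lemma]\label{lem:cover}
Fix $\theta\in(0,1/2)$. For each $\rho\in(0,1]$ there is a measurable partition of $\mathcal L$ into classes $X_h(\rho)$, $h=1,2,4,\dots$, with the following properties. The constants are independent of $\rho$ and $h$.
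\begin{enumerate}
\item[(a)] If $x\in X_h(\rho)$, then $H\gtrsim h^{1-\theta}$ on $B(x,\rho/h)$.
\item[(b)] If $x,x'\in X_h(\rho)$ and $|x-x'|\le\rho/h$, then $|S(x')-S(x)-s(x)\cdot(x'-x)|\lesssim\rho^2/h$.
\item[(c)] Every $Z\subset X_h(\rho)$ is covered by at most
\[
C\rho^{-d}h^{d-(1-\theta)q}\int_{Z^*}\omega
\]
balls of radius $\rho/h$ centered in $Z$. Here $Z^*$ is the set of $y$ such that $|y-x|<\rho$ and $|s(y)-s(x)|<C\rho$ for some $x\in Z$.
\end{enumerate}
\end{lemma}

All lemmas are proved in Appendix~\ref{app}.

\section{Characteristic function formulation of the Fourier transform}

Write $\lambda=1/\tau$. For an amplitude $g(x,v)$, define
\[
T_\lambda g(v)=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_\Omega e^{i\lambda\varphi_v(x)}g(x,v)\,dx,
\qquad
T_\Lambda^*g(v)=\sup_{\Lambda\le\lambda\le4\Lambda}|T_\lambda g(v)|,
\]
so that $T_\lambda1=|\Omega|^{1/2}F_\tau$. As a function of $\lambda$, the integral is a weighted characteristic function of the scalar random variable $\varphi_v(X)$. The cost of taking the supremum in $\lambda$ is therefore governed by the range of this variable.

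Let $t(x)$ be the signed distance to $\partial\Omega$, positive inside. On a fixed closed collar of the boundary, $n=\nabla t$ is a smooth unit vector field. Let $\Pi(x)$ be the orthogonal projection onto $n(x)^\perp$. For $0<\rho'\le\rho\le1$, we call a measurable amplitude \emph{$(\rho,\rho')$-adapted with size $b\ge0$} if
\[
g(x,v)=b(x)\,G_x\big(J_x(v-v_x)\big),
\]
where $v_x\in\R^d$ and the functions $G_x$ lie in a fixed bounded subset of $C_c^\infty(\R^d)$. If $\rho'=\rho$, the map $J_x$ is multiplication by $1/\rho$. If $\rho'<\rho$, we require $b$ to be supported in the collar, and $J_x$ multiplies $n(x)$ by $1/\rho$ and $n(x)^\perp$ by $1/\rho'$.

\begin{lemma}[Interval Lemma]\label{lem:interval}
Let $\Lambda^{-1/2}\le\rho'\le\rho\le1$, and let $g$ be $(\rho,\rho')$-adapted with size $b\in L^2(\Omega)$.
\begin{enumerate}
\item[(a)] $\|T_\lambda g\|_2\lesssim\|b\|_2$ for $\Lambda\le\lambda\le4\Lambda$.
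\item[(b)] Suppose that, for each $v\in V$, the function $\varphi_v$ maps $\{x\in\mathcal L:g(x,v)\ne0\}$ into a union of $N$ intervals of length $1/\Lambda$. Then
\[
\int_V(T^*_\Lambda g)^2\,dv\lesssim N\|b\|_2^2 .
\]
\end{enumerate}
The amplitude may depend on $\lambda$, provided that $g$ and $\Lambda\partial_\lambda g$ satisfy the hypotheses uniformly.
\end{lemma}

We also use the usual nonstationary phase bound. Suppose that $g\in C_c^\infty$ satisfies $|D^jg|\lesssim_j\delta^{-j}$. Suppose also that $\Phi$ is real and smooth, with $|\nabla\Phi|\gtrsim\rho$ and $|D^j\Phi|\lesssim_j\rho\delta^{1-j}$ for $j\ge2$ on $\operatorname{supp}g$. Repeated integration by parts along $\nabla\Phi/|\nabla\Phi|^2$ gives
\begin{equation}\label{eq:nonstat}
\Big|\int e^{i\lambda\Phi}g\Big|\lesssim_m|\operatorname{supp}g|\,(\lambda\rho\delta)^{-m}\qquad\text{for all }m\in\mathbb N.
\end{equation}

\section{Equivalence of the gradient density and the power spectrum}

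\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}. The following statements hold for almost every $u\in\R^d$.
\begin{enumerate}
\item[(a)] For every bounded Jordan measurable set $D$ with $|D|>0$,
\[
\lim_{\alpha\to0,\ \tau/\alpha\to0}\ \fint_{u+\alpha D}P_\tau(v)\,dv=P(u).
\]
\item[(b)] As $\tau\to0$,
\[
F_\tau(u+\tau w)-|\Omega|^{-1/2}\sum_kc_k\,e^{i\varphi_u(x_k)/\tau}e^{-iw\cdot x_k}\longrightarrow0,
\]
both at $w=0$ and in $L^2_{\rm loc}(dw)$. The series converges absolutely.
\item[(c)] $\displaystyle\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda P_{1/\lambda}(u)\,d\lambda=P(u)$.
\end{enumerate}
If $d=1$ and $S\in C^2(\overline\Omega)$, then (a) and (b) hold at every $u\notin\mathcal C$, with $P(u)$ given by \eqref{eq:density}.
\end{theorem}

\subsection{Brief exposition of the result}

The difficulty is to show that the region where $|s-u|\approx\rho$ contributes little when $K\approx\lambda\rho^2$ is large. Integration by parts would require more derivatives than $S$ has. We apply it to a mollified phase instead and estimate the error in $L^2$.

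To see the exponents, ignore small losses and consider the part of this region where the Hessian has size $h\le K$. The error there has squared norm about $h^{2-p}K^{-2}$. By the Covering Lemma, the phase takes its values in about $Kh^{d-1-p}$ intervals of length $1/\lambda$. The Interval Lemma multiplies these two numbers, giving $(h/K)\,h^{d-2p}$. This is bounded by a negative power of $K$ for all $1\le h\le K$ precisely when $p>d/2$. The square function allows us to sum over all dyadic ranges of $\lambda$. The boundary needs a separate count, based on the tangential gradient.

\subsection{The contribution of nonstationary points}

Fix a smooth, radially nonincreasing cutoff $\chi$ with $\chi(z)=1$ for $|z|\le1$ and $\chi(z)=0$ for $|z|\ge2$. Put $\psi_1(z)=1-\chi(2z)$, and $\psi_\rho(z)=\chi(z/\rho)-\chi(2z/\rho)$ for $\rho=\frac12,\frac14,\dots$. For dyadic $\rho_0<1$,
\begin{equation}\label{eq:partition}
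1=\chi(z/\rho_0)+\sum_{\rho_0<\rho\le1}\psi_\rho(z).
\end{equation}
Write $\langle f\rangle_{u,\alpha}=(\fint_{B(u,\alpha)}|f|^2)^{1/2}$ and $\langle f\rangle_{u,0}=|f(u)|$. Below, $\Lambda$ is a power of $4$, $\lambda\in[\Lambda,4\Lambda]$, $\rho\in[\Lambda^{-1/2},1]$ is a power of $2$, and
\[
K=\Lambda\rho^2\in\{1,4,16,\dots\}.
\]

\begin{proposition}\label{prop:tail}
There is $c>0$ such that, for almost every $u$ and all $\Lambda\ge\Lambda_0(u)$,
\begin{equation}\label{eq:tail}
\big\langle T_\lambda[\psi_\rho(s-v)]\big\rangle_{u,\alpha}\le C(u)K^{-c}
\qquad\text{for all $\lambda$, $\rho$ as above and }0\le\alpha\le\rho .
\end{equation}
If $d=1$ and $S\in C^2(\overline\Omega)$, this holds at every $u\notin\mathcal C$.
\end{proposition}

\begin{proof}
By continuity in $v$, we may assume that $\alpha>0$.

\medskip\noindent\textbf{case (i)}: $d=1$. The image of $1_\Omega|S''|\,dx$ under $s$ is a finite measure, so its maximal function is finite almost everywhere. Thus, for almost every $u$,
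\[
\int_{\Omega\cap\{|s-u|\le r\}}|S''|\le C(u)\,r\qquad\text{for all }r>0.
\]
In the $C^2$ case this holds at every $u\notin\mathcal C$, because $s-u$ then has finitely many zeros, all simple. For $|v-u|\le\rho$, one integration by parts gives
\[
\Big|\int_\Omega e^{i\lambda\varphi_v}\psi_\rho(s-v)\,dx\Big|
\lesssim\frac1{\lambda\rho}+\frac1\lambda\int_\Omega\Big|\frac{d}{dx}\frac{\psi_\rho(s-v)}{s-v}\Big|\,dx
\lesssim_u\frac1{\lambda\rho}.
\]
This is \eqref{eq:tail} with $c=1/2$.

\medskip\noindent\textbf{case (ii)}: $d\ge2$.

\smallskip\noindent\emph{Step 1: Parameters.}
For $\theta>0$, let $q_0=(1-2\theta)q$ and $\nu=(d-1-q_0)_+/(1-\theta)$. Choose $\theta<1/(2d)$ so small that
\begin{equation}\label{eq:theta}
q_0>d/2,\qquad e_0\equiv-1+4\theta+(2+\nu-q)_+<0 .
\end{equation}
This is possible because $e_0=\max(-1,1-q,d-2q)<0$ at $\theta=0$. Set
\[
\sigma=\frac\theta4,\qquad\gamma=1-\frac qp,\qquad\eta=\frac{\sigma\gamma}{3d+6}.
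\]
Given a large $\Lambda$ and $\rho$, let $\e$ be the power of $2$ with $K^\theta\le\Lambda\rho\e<2K^\theta$, and put
\[
L=\frac1{\Lambda\e^2}\approx K^{1-2\theta},\qquad
\delta=\frac{K^\eta}{\Lambda\rho},\qquad
\rho'=\min(\rho,\Lambda^{-\sigma}),\qquad E=\{H\le L\}.
\]
If $\rho'<\rho$, then $K\ge\Lambda^{1/2}$. Hence $\rho'\ge\rho K^{-\theta/2}$ in all cases, and we have
\begin{equation}\label{eq:param}
\begin{gathered}
\delta\le\e\le2\Lambda^{-1/2},\qquad \delta\le\Lambda^{-1/2}\le\rho',\qquad L\le K,\\
\e L\le\rho',\qquad\Lambda\rho'\e\ge K^{\theta/2},\qquad\Lambda\rho'^2\ge K^{1-\theta}.
\end{gathered}
\end{equation}
If $X_h(\rho)$ or $X_h(\rho')$ meets $E$, then $h^{1-\theta}\lesssim L$ by Lemma~\ref{lem:cover}(a). Since $1-2\theta\le(1-\theta)^2$, this implies
\begin{equation}\label{eq:h}
h\lesssim K^{1-\theta}\le\Lambda\rho'^2\le K .
\end{equation}

Let $\Omega'$ be the $1$-neighborhood of $\Omega$. For $\Gamma\in\mathbb N$, define
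\[
U=\Big\{u:|u|\le\Gamma,\ \int_{\Omega'\cap\{|s-u|\le r\}}\omega\le\Gamma r^d\ \text{ for all }r>0\Big\}.
\]
By the maximal theorem for the image of $1_{\Omega'}\omega\,dx$ under $s$, almost every $u$ lies in one of these sets. It therefore suffices to treat almost every $u\in U$, with constants depending on $\Gamma$. Let $U_\rho$ be the $\rho$-neighborhood of $U$. When $\rho=1$, we tacitly multiply all amplitudes by $\chi(v/(\Gamma+1))$, which equals one on $U_1$.

We shall use the following observation twice. Suppose that amplitudes $f$ and sets $V$, both depending on $(\Lambda,\rho)$, satisfy
\begin{equation}\label{eq:sum}
\sum_{\Lambda,\rho}K^{2c}\int_V(T_\Lambda^*f)^2<\infty .
\end{equation}
Then $\Psi=\sum K^{2c}1_V(T^*_\Lambda f)^2$ is integrable, so $\M\Psi$ is finite almost everywhere. Moreover,
\begin{equation}\label{eq:max}
\langle T_\lambda f\rangle_{u,\alpha}^2\le K^{-2c}\M\Psi(u)\qquad\text{whenever }B(u,\alpha)\subset V.
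\end{equation}

\smallskip\noindent\emph{Step 2: Decomposition.}
Choose a smooth $\vartheta$ with $0\le\vartheta\le1$ and $|D^j\vartheta|\lesssim_j\e^{-j}$, equal to one on $E$ and supported within distance $2\e$ of $E$. For $x\in\operatorname{supp}\vartheta$, the average of $|s|+|D^2S|$ over $B(x,\e)$ is $O(L)$. For such $x$ and $v\in U_\rho$, it follows from the definition of $S_\e$ and Poincar\'e's inequality that
\begin{equation}\label{eq:smooth}
|s_\e(x)-v|\lesssim L,\qquad
|D^jS_\e(x)|\lesssim_jL\e^{2-j}\le\rho'\e^{1-j}\quad(j\ge2),\qquad
\fint_{B(x,\e)}|s-s_\e(x)|\lesssim\rho'.
\end{equation}
On $\Omega$, split $g=\vartheta\,\psi_\rho(s_\e-v)$ into
\[
g_1=g\,\big(1-\chi(t/\delta)\big),\qquad
g_3=g\,\chi(t/\delta)\,\chi\big(\Pi(s_\e-v)/\rho'\big),\qquad g_2=g-g_1-g_3 .
\]
Then
\begin{equation}\label{eq:split}
\psi_\rho(s-v)=e^{i\lambda(S_\e-S)}(g_1+g_2)+f_0+f_1+f_2,
\end{equation}
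where
\[
f_1=1_E\big[\psi_\rho(s-v)-e^{i\lambda(S_\e-S)}\psi_\rho(s_\e-v)\big],\qquad
f_2=1_E\,e^{i\lambda(S_\e-S)}g_3,
\]
and the remaining term $f_0$ vanishes on $E$ and is bounded by $2$.

Let $\Sigma(v)$ be $\Omega$ if $\rho=1$, and otherwise let
\[
\Sigma(v)=\{x\in\Omega:|s-v|\le2\rho\}\cup\{x\in\Omega\cap\operatorname{supp}\vartheta:|s_\e-v|\le2\rho\}.
\]
All terms in \eqref{eq:split} vanish outside $\Sigma(v)$. We claim that
\begin{equation}\label{eq:Sigma}
\int_{\Sigma(v)}H^q\lesssim\rho^d\qquad(v\in U_\rho).
\end{equation}
This is clear for $\rho=1$. For the first set in the union, it follows from $H^q\le\omega$ and the definition of $U$. Cover the second set by boundedly overlapping balls $B$ of radius $\e$ centered in it. By \eqref{eq:smooth}, $|s-v|\le C\rho$ on at least half of each $B$. Also $\omega\gtrsim\fint_BH^q$ throughout $B$. Thus $\int_BH^q\lesssim\int_{B\cap\{|s-v|\le C\rho\}}\omega$, and summing proves \eqref{eq:Sigma}.

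\smallskip\noindent\emph{Step 3: Pointwise bounds.}
Let $v\in U_\rho$. By \eqref{eq:Sigma},
\[
|T_\lambda f_0(v)|\lesssim\Lambda^{d/2}\rho^dL^{-q}\lesssim K^{d/2-q_0}.
\]
The terms containing $g_1$ and $g_2$ have the smooth phase $S_\e-v\cdot x$. For $g_1$, we apply \eqref{eq:nonstat} with parameters $(\rho,\delta)$. By \eqref{eq:smooth} and \eqref{eq:Sigma}, its contribution is $O_m(K^{d/2-m\eta})$.

For $g_2$, we integrate first over each hypersurface $\{t=\text{const}\}$, using a fixed finite atlas and partition of unity on $\partial\Omega$. The tangential gradient of the phase has size at least $\rho'$ on the support. The factor $\chi(t/\delta)$ is constant on the hypersurface. The remaining hypotheses of \eqref{eq:nonstat}, with parameters $(\rho',\e)$, follow from \eqref{eq:smooth} and $L\le\rho'/\e$. Integrating in $t$, we get a contribution $O_m(K^{d/2-m\theta/2})$. For large $m$, all three bounds are negative powers of $K$.

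\smallskip\noindent\emph{Step 4: The mollification error $f_1$.}
On $E$, both $|s-s_\e|/\rho'$ and $\Lambda|S-S_\e|$ are at most $\beta_\e/L\le1$. Hence $f_1$ and $\Lambda\partial_\lambda f_1$ are $(\rho,\rho)$-adapted with size $1_E\beta_\e/L$. Split $f_1$ according to the classes $X_h(\rho)$. By \eqref{eq:h}, only $O(\log2K)$ classes occur.

Let $\rho<1$ and $v\in U_\rho$. The part of class $h$ vanishes outside $Z=X_h(\rho)\cap E\cap\{|s-v|\le3\rho\}$. By Lemma~\ref{lem:cover}(c) and the definition of $U$, this set is covered by $O(h^{d-q_0})$ balls of radius $\rho/h$. By Lemma~\ref{lem:cover}(b), $\varphi_v$ varies by $O(\rho^2/h)$ on the part of $Z$ in each ball. Since $h\lesssim K$, Lemma~\ref{lem:interval}(b) applies with
\[
N\lesssim Kh^{(d-1-q_0)_+}.
\]
The same bound holds for $\rho=1$, because then $\varphi_v$ is bounded and $K=\Lambda$. On $X_h(\rho)$ we have $h^{(d-1-q_0)_+}\lesssim H^\nu$. The Cauchy--Schwarz inequality over the classes now gives
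\[
\int_{U_\rho}(T_\Lambda^*f_1)^2\lesssim K^{-1+4\theta}\log(2K)\int_{\Omega\cap\{H\le K\}}\beta_\e^2H^\nu .
\]
For fixed $K$, different values of $\Lambda$ give different values of $\e$, and $\sum_\e\beta_\e^2\le H^2$. Therefore
\[
\sum_{(\Lambda,\rho):\,\Lambda\rho^2=K}\int_{U_\rho}(T_\Lambda^*f_1)^2
\lesssim K^{-1+4\theta}\log(2K)\int_{\Omega\cap\{H\le K\}}H^{2+\nu}
\lesssim K^{e_0}\log(2K).
\]
By \eqref{eq:theta}, condition \eqref{eq:sum} holds with $V=U_\rho$ and small $c$. Then \eqref{eq:max} gives the required bound for $f_1$.

\smallskip\noindent\emph{Step 5: The boundary term $f_2$.}
The amplitudes $f_2$ and $\Lambda\partial_\lambda f_2$ are $(\rho,\rho')$-adapted, and their size is the indicator of $E\cap\{0<t\le2\delta\}$. One can take $v_x=s_\e(x)$ if $\rho<1$, and $v_x=\Pi(x)s_\e(x)$ if $\rho=1$.

If $\alpha>\rho'$, then $\rho'=\Lambda^{-\sigma}$, and Lemma~\ref{lem:interval}(a) suffices:
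\[
\langle T_\lambda f_2\rangle_{u,\alpha}^2\lesssim\Lambda^{\sigma d}\delta\le\Lambda^{-1/4}\le K^{-1/4}.
\]
It remains to treat $\alpha\le\rho'$. Define
\[
\Theta(u)=\big\{y:|t(y)|\le3\rho',\ |\Pi(y)(s(y)-u)|\le\Lambda^{3\eta}\rho',\ |s(y)-u|\le\Lambda^{3\eta}\rho\big\}.
\]
Each $y$ belongs to $\Theta(u)$ for a set of $u$ of measure $O(\Lambda^{3d\eta}\rho\rho'^{d-1})$. By Fubini's theorem and Chebyshev's inequality,
\begin{equation}\label{eq:tube}
\int_{\Theta(u)}\omega\le\Lambda^{(3d+1)\eta}\rho\rho'^{d-1}
\end{equation}
outside a set of measure $O(\Lambda^{-\eta})$. There are $O(\log\Lambda)$ values of $\rho$ for each $\Lambda$. By the Borel--Cantelli lemma, almost every $u$ satisfies \eqref{eq:tube} for all large $\Lambda$ and all $\rho$. Let $V$ be the $\rho'$-neighborhood of the set of $u\in U$ satisfying \eqref{eq:tube}. We shall prove that
\begin{equation}\label{eq:bdry}
\int_V(T_\Lambda^*f_2)^2\lesssim\Lambda^{-\eta}.
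\end{equation}
Since $K\le\Lambda$, this gives \eqref{eq:sum} for $2c<\eta$, and \eqref{eq:max} then completes the proof.

If $\rho=1$, we first remove the part of $f_2$ where $|s|>\Lambda^{2\eta}$. The trace inequality gives $\int_{\{0<t\le2\delta\}}|s|\lesssim\delta$. So this part lives on a set of measure $O(\delta\Lambda^{-2\eta})=O(\Lambda^{-1-\eta})$. It satisfies \eqref{eq:bdry} by Lemma~\ref{lem:interval}(b) with $N\lesssim\Lambda$. For every $\rho$, the remaining amplitude vanishes unless
\begin{equation}\label{eq:supp}
x\in E,\qquad 0<t(x)\le2\delta,\qquad|\Pi(x)(s(x)-v)|\le3\rho',\qquad|s(x)-v|\lesssim\Lambda^{2\eta}\rho .
\end{equation}

Split it according to the classes $X_h(\rho')$. Fix $v\in V$, and take $u\in U$ satisfying \eqref{eq:tube} with $|u-v|\le\rho'$. Let $Z$ be the set of $x\in X_h(\rho')$ satisfying \eqref{eq:supp}. Since $\Pi$ is Lipschitz, $Z^*\subset\Theta(u)$ for large $\Lambda$. By Lemma~\ref{lem:cover}(c), the set $Z$ is covered by
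\[
O\big(\Lambda^{(3d+1)\eta}h^{d-q_0}\rho/\rho'\big)
\]
balls $B(z,\rho'/h)$ with $z\in Z$. For $x\in Z$ in such a ball, Taylor's formula for $t$ gives $|n(z)\cdot(x-z)|\lesssim\delta+\rho'^2/h$. Separating the normal and tangential components of $s(z)-v$, and using Lemma~\ref{lem:cover}(b), we obtain
\[
|\varphi_v(x)-\varphi_v(z)|\lesssim\Lambda^{2\eta}(\rho'^2/h+\rho\delta).
\]
Since $\Lambda\rho\delta\le\Lambda^\eta$ and $h\lesssim\Lambda\rho'^2$, the number of intervals needed for class $h$ is
\[
N_h\lesssim\Lambda^{(3d+4)\eta}\,\Lambda\rho\rho'\,h^{d-1-q_0}.
\]

Next, H\"older's inequality and Lemma~\ref{lem:square} give $\int_{\{|t|\le3\rho'\}}\omega\lesssim\rho'^\gamma$. By Lemma~\ref{lem:cover}(c), the whole set $X_h(\rho')\cap\{0<t\le2\delta\}$ is therefore covered by $O(\rho'^{\gamma-d}h^{d-q_0})$ balls of radius $\rho'/h$. Each ball meets the layer $\{0<t\le2\delta\}$ in measure $O(\delta(\rho'/h)^{d-1})$. Thus this set has measure $O(\delta\rho'^{\gamma-1}h^{1-q_0})$.

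By Lemma~\ref{lem:interval}(b), the squared $L^2(V)$ norm of the contribution of class $h$ is at most a constant times
\[
N_h\,\delta\rho'^{\gamma-1}h^{1-q_0}\lesssim\Lambda^{(3d+5)\eta}\rho'^\gamma h^{d-2q_0}\le\Lambda^{-\eta}h^{d-2q_0}.
\]
Since $q_0>d/2$, the square roots are summable over dyadic $h$. This proves \eqref{eq:bdry}.
\end{proof}

\subsection{Formal proof of Theorem~\ref{thm:main}}

Fix $u$ satisfying \eqref{eq:density} and \eqref{eq:tail}. Almost every $u$ qualifies. In the one-dimensional $C^2$ case every $u\notin\mathcal C$ qualifies, by Proposition~\ref{prop:tail} and the inverse function theorem.

Consider a sequence with $\lambda\to\infty$ and $0\le\alpha\to0$. It suffices to prove each claimed limit along a subsequence. Let $r$ be the least power of $2$ with $r\ge\max(\alpha,\lambda^{-1/2})$, and put $\mu=\lambda r^2$. We may assume that $\mu\to\mu_0\in[1,\infty]$ and that $a=\alpha/r$ converges.

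\smallskip\noindent\emph{Reduction to finitely many stationary points.}
Fix a dyadic $R\ge2$ and an integer $m$, and put $\rho=Rr$. Define
\[
I_k(v)=T_\lambda\Big[\chi\Big(\frac{u+A_k(x-x_k)-v}{\rho}\Big)\Big](v),\qquad
\epsilon_m=\sum_{k>m}|c_k|^2.
\]
We claim that
\begin{equation}\label{eq:reduce}
\limsup\Big\langle T_\lambda1-\sum_{k\le m}I_k\Big\rangle_{u,\alpha}\le C(u)R^{-2c}+C_R\big(\epsilon_m+\epsilon_m^{1/2}\big).
\end{equation}
By \eqref{eq:partition} and \eqref{eq:tail}, replacing $T_\lambda1$ by $T_\lambda[\chi((s-v)/\rho)]$ costs at most the first term.

Let $O_k=\{|A_k(x-x_k)|\le4\rho\}$ and $Z=\{x\in\Omega:|s-u|\le4\rho\}$. Eventually the ellipsoids $O_k$, $k\le m$, are disjoint and contained in $\Omega$. Multiply the amplitude of the remaining difference by $\chi((v-u)/\rho)$, which equals one on the bin. The result is $(\rho,\rho)$-adapted with size
\[
b=\min\big(1,|s-u-A_k(x-x_k)|/\rho\big)\ \text{ on }O_k\ (k\le m),\qquad b=1_Z\ \text{ elsewhere}.
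\]
Lemma~\ref{lem:taylor} gives $\int_{O_k}b=o(\rho^d)$ and $|Z\cap O_k|=(|c_k|^2+o(1))|B(0,4\rho)|$. By \eqref{eq:density}, it follows that
\[
\int b^2\le\int b\lesssim(\epsilon_m+o(1))\rho^d .
\]
If $\alpha\le\lambda^{-1/2}$, we use the pointwise bound $C\lambda^{d/2}\|b\|_1$. Otherwise we use the bound $C\alpha^{-d/2}\|b\|_2$ from Lemma~\ref{lem:interval}(a). This proves \eqref{eq:reduce}.

\smallskip\noindent\emph{A single stationary point.}
Let $S_{k,r}$ be the rescaled function of Lemma~\ref{lem:taylor} at $x_k$. For $v=u+rz$ with $|z|\le1$, a change of variables gives $I_k(v)=e^{i\lambda\varphi_v(x_k)}G_k(z)$, where
\[
G_k(z)=\Big(\frac\mu{2\pi}\Big)^{d/2}\int e^{i\mu(S_{k,r}(y)-z\cdot y)}\chi\Big(\frac{A_ky-z}R\Big)dy .
\]
Suppose that $\mu_0<\infty$. By Lemma~\ref{lem:taylor} and completion of the square,
\begin{equation}\label{eq:G}
G_k(z)\to c_{k,R}\,e^{-i\mu_0z\cdot A_k^{-1}z/2}\qquad\text{uniformly for }|z|\le1,
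\end{equation}
where $c_{k,R}=(\mu_0/2\pi)^{d/2}\int e^{i\mu_0y\cdot A_ky/2}\chi(A_ky/R)\,dy$. Writing $\chi(z)=\int\widehat\chi(\xi)e^{iz\cdot\xi}d\xi$ and evaluating the Fresnel integral, we find
\[
c_{k,R}=c_k\int\widehat\chi(\xi)\,e^{-i\xi\cdot A_k\xi/(2\mu_0R^2)}\,d\xi .
\]
Thus $|c_{k,R}|\le\|\widehat\chi\|_1|c_k|$ and $c_{k,R}\to c_k$ as $R\to\infty$. By dominated convergence,
\begin{equation}\label{eq:cR}
\sum_k|c_{k,R}-c_k|\to0\qquad(R\to\infty).
\end{equation}

\smallskip\noindent\emph{Proof of (b) and (c).}
Take $\alpha=\kappa/\lambda$ with $\kappa\ge0$ fixed, so that $\mu_0<\infty$. For $v=u+w/\lambda$ with $|w|\le\kappa$, we have $z\to0$ uniformly. Hence \eqref{eq:G} gives
\[
I_k(v)=e^{i\lambda\varphi_u(x_k)}e^{-iw\cdot x_k}\big(c_{k,R}+o(1)\big).
\]
Insert this in \eqref{eq:reduce}, let $m\to\infty$, and then let $R\to\infty$ using \eqref{eq:cR}. This proves (b).

By (b), $|\Omega|P_{1/\lambda}(u)=|\sum_kc_ke^{i\lambda\varphi_u(x_k)}|^2+o(1)$. For almost every $u$ the frequencies in this absolutely convergent series are distinct, by Lemma~\ref{lem:density}. Its mean square is then $\sum_k|c_k|^2$, which proves (c).

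\smallskip\noindent\emph{Proof of (a).}
Now let $\lambda\alpha\to\infty$. We can approximate $1_D$ from above and below by smooth functions, and rescale $\alpha$ by a constant. It is therefore enough to prove, for nonnegative $W\in C_c^\infty(B(0,1))$, that
\begin{equation}\label{eq:goal}
\|T_\lambda1\|_W^2\to\sum_k|c_k|^2\int W,\qquad\text{where }\ \|f\|_W^2=\alpha^{-d}\int W\Big(\frac{v-u}\alpha\Big)|f(v)|^2dv .
\end{equation}

Consider the inner product of $I_k$ and $I_l$ for $k\ne l$, and integrate first in $v$. The amplitude is smooth at scale $\alpha$. The oscillating factor is $e^{-i\lambda v\cdot(x-x')}$, with $x\in O_k$ and $x'\in O_l$ at a distance bounded below. The inner product is therefore
\[
O\big(\lambda^d\rho^{2d}(\lambda\alpha)^{-d-1}\big)=O_R\big(\mu^d(\lambda\alpha)^{-d-1}\big).
\]
It tends to zero because $\mu\le4\max(1,\lambda\alpha^2)\lesssim\lambda\alpha$.

If $\mu_0<\infty$, then \eqref{eq:G} gives $\|I_k\|_W^2\to|c_{k,R}|^2\int W$. If $\mu_0=\infty$, we apply the usual computation of a semiclassical limit \cite{LP,We} to the rescaled phase. In this case $a\in(1/2,1]$ eventually. With $W_a=a^{-d}W(\cdot/a)$,
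\[
\|I_k\|_W^2=\int W_a|G_k|^2=\iint e^{i\mu(S_{k,r}(y)-S_{k,r}(y+\xi/\mu))}\,\Xi(y,y+\xi/\mu,\xi)\,d\xi\,dy,
\]
where
\[
\Xi(y,y',\xi)=(2\pi)^{-d}\int e^{iz\cdot\xi}W_a(z)\chi\Big(\frac{A_ky-z}R\Big)\chi\Big(\frac{A_ky'-z}R\Big)dz .
\]
This kernel has fixed compact support in $y$ and uniformly rapid decay in $\xi$. For each $\xi$, the phase equals $-\int_0^1\nabla S_{k,r}(y+t'\xi/\mu)\cdot\xi\,dt'$. By Lemma~\ref{lem:taylor}, it converges to $-A_ky\cdot\xi$ in $L^1_{\rm loc}(dy)$. Dominated convergence and Fourier inversion give
\[
\lim\|I_k\|_W^2=\lim\int W_a(A_ky)\,dy=|c_k|^2\int W .
\]

In either case, \eqref{eq:goal} follows from \eqref{eq:reduce} on letting $m\to\infty$ and then $R\to\infty$. \qed

\section{Sharpness of the result}

\begin{theorem}\label{thm:sharp}
Let $\Omega$ be the unit ball in $\R^d$.
\begin{enumerate}
\item[(a)] There is a polynomial $S$ with the following property. For every $\kappa>0$ and every bin shape $D$, the average of $P_\tau$ over $u+\kappa\tau D$ has no limit as $\tau\to0$, for a set of $u$ of positive measure.
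\item[(b)] Let $d\ge3$. There is $S\in C^1(\overline\Omega)\cap\bigcap_{1\le p<d/2}W^{2,p}(\Omega)$ such that the law of $Y$ is absolutely continuous and, for almost every $u\in B(0,1/4)$,
\[
\limsup_{\tau\to0}P_\tau(u)=\limsup_{\alpha\to0,\ \tau/\alpha\to0}\ \fint_{B(u,\alpha)}P_\tau=\infty .
\]
\item[(c)] Let $d\ge3$ and $S=|x|^2/2$. The joint limit \eqref{eq:new} fails at $u=0$, although this is a regular value of $s$ and does not belong to $s(\partial\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $x=(x^1,x')$ and take $S=(x^1)^3/3+|x'|^2/2$. For small $u$ with $u^1>0$, the stationary points are $x_\pm=(\pm\sqrt{u^1},u')$. Their critical values differ by $\frac43(u^1)^{3/2}$. By Theorem~\ref{thm:main}(b), for almost every such $u$ the bin average is
\[
P(u)+\frac2{|\Omega|}\operatorname{Re}\Big(c_-\overline{c_+}\,e^{4i(u^1)^{3/2}/(3\tau)}\fint_De^{2i\kappa\sqrt{u^1}\,w^1}dw\Big)+o(1).
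\]
The average over $D$ is nonzero when $u^1$ is small, so there is no limit.

\smallskip
(b) Start with $S_0=|x|^2/2$. We construct smooth functions $S_j=S_{j-1}+b_j+Q_j$, where $|\operatorname{supp}b_j|<2^{-j}$ and $Q_j$ is a polynomial, such that $|\nabla S_j-x|<1/8$ on $\overline\Omega$. We also require the power spectrum of $S_j$ to satisfy
\begin{equation}\label{eq:large}
\sup_{\tau<j^{-2}}P_\tau(u)>j,\qquad\sup_{\tau<j^{-2}}\fint_{B(u,j\tau)}P_\tau>j
\end{equation}
for all $u\in B(0,1/4)$ outside a set of measure less than $2^{-j}$. Fix exponents $1\le p_j<d/2$ increasing to $d/2$. We show that $b_j$ can be taken arbitrarily small in $C^1\cap W^{2,p_j}$, and $Q_j$ arbitrarily small in $C^2$.

\emph{Creating stationary points.} We choose a large $M$, then a large $h$, and then a small $\rho<1/j$. Put $\ell=\rho/h$ and $N=\lceil Mh^{d/2}\rceil$. Let $\{v_i\}$ be a maximal $\rho/16$-separated subset of $B(0,1/4)$. Brouwer's theorem, applied to $x\mapsto x-\nabla S_{j-1}(x)+v_i$, gives points $z_i$ with $|z_i|\le3/8$ and $\nabla S_{j-1}(z_i)=v_i$. They are $c'\rho$-separated, with $c'$ depending only on $S_{j-1}$.

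Place a cluster of $N$ disjoint balls $B(y,\ell)$ within distance $CN^{1/d}\ell=O_M(\rho h^{-1/2})$ of each $z_i$. For large $h$, different clusters are disjoint. Fix $\phi\in C_c^\infty(B(0,1))$ equal to $|x|^2/2$ on $B(0,1/2)$, and define
\[
b_j(x)=\sum_yh\ell^2\phi\big((x-y)/\ell\big).
\]
There are $O(\rho^{-d})$ clusters, so
\[
\|b_j\|_{C^1}\lesssim\rho,\qquad|\operatorname{supp}b_j|\lesssim Mh^{-d/2},\qquad\|D^2b_j\|_{p_j}^{p_j}\lesssim Mh^{p_j-d/2}.
\]
All three can be made as small as we wish.

Let $|u-v_i|\le\rho/16$, and let $Q$ be sufficiently small in $C^2$. For each $y$ in the $i$th cluster, the map $x\mapsto y+(u-\nabla S_{j-1}(x)-\nabla Q(x))/h$ sends $\overline{B(y,\ell/4)}$ into itself. At a fixed point, $S_{j-1}+b_j+Q$ has gradient $u$ and Hessian $hI+O(1)$. The cluster therefore contains stationary points with
\begin{equation}\label{eq:cluster}
\sum|c_k|\ge N(2h)^{-d/2}\ge2^{-d/2}M,\qquad|x_k-z_i|\le1/j .
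\end{equation}

\emph{Aligning their phases.} By Sard's theorem, there is a compact set $V\subset B(0,1/4)$ of regular values of $\nabla(S_{j-1}+b_j)$ with $|B(0,1/4)\setminus V|<2^{-j}$. The number of stationary points is bounded on $V$, say by $m\ge2$. Let $Q$ range over a small neighborhood of zero in the space of polynomials of degree at most $m$. For $u\in V$, the stationary points keep their number and depend smoothly on $Q$.

The derivative of the $k$th critical value in a direction $\widetilde Q$ is $\widetilde Q(x_k)$. By polynomial interpolation, the map from $Q$ to the vector of critical values is a submersion. By Fubini's theorem, almost every $Q$ makes the critical values linearly independent over $\mathbb Q$ for almost every $u\in V$. Similarly, almost every $Q$ makes $\det D^2(S_{j-1}+b_j+Q)\ne0$ almost everywhere, since at each point this determinant is a nonzero polynomial in $Q$. Choose $Q_j$ with both properties.

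For almost every $u\in V$, Kronecker's theorem shows that the factors $e^{i\varphi_u(x_k)/\tau}$ approach any prescribed unimodular numbers along some sequence $\tau\to0$. We now apply Theorem~\ref{thm:main}(b) to $S_j$. Aligning all terms gives $\limsup P_\tau(u)\gtrsim M^2$. For the bin average, align only the terms in \eqref{eq:cluster}. Their sum has modulus at least $2^{-d/2}M\cos1$ for all $|w|\le j$. Averaging over independent uniform phases for the other terms shows that some choice of those phases does not decrease the mean square. Thus \eqref{eq:large} holds if $M$ is large enough in terms of $j$ and $d$.

\emph{Passing to the limit.} By Fatou's lemma, property \eqref{eq:large} and its measure bound persist under sufficiently small uniform perturbations of $S_j$. Choose the later perturbations so small that $S=\lim S_j$ retains this property for every $j$, with convergence in $C^1$ and in each $W^{2,p_j}$. The Borel--Cantelli lemma then gives both infinite upper limits.

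We also require that the $C^2$ function $S_j+\sum_{i>j}Q_i$ have an invertible Hessian outside a set of measure $2^{-j}$. Its gradient equals $\nabla S$ outside $\bigcup_{i>j}\operatorname{supp}b_i$. The preimage of a null set under $\nabla S$ therefore has measure at most $2^{1-j}$ for every $j$. Hence the law of $Y$ is absolutely continuous.

\smallskip
(c) This is the boundary focusing familiar from Pinsky's phenomenon \cite{Pi}. One radial integration by parts and the Riemann--Lebesgue lemma give, locally uniformly in $w$,
\[
\int_\Omega e^{i|x|^2/(2\tau)-iw\cdot x}dx=-i\tau e^{i/(2\tau)}\int_{\partial\Omega}e^{-iw\cdot x}\,d\mathcal H^{d-1}(x)+o(\tau).
\]
The boundary integral is analytic in $w$ and is not identically zero. For each fixed $\kappa$, the average of $P_\tau$ over $\kappa\tau D$ is therefore comparable to $\tau^{2-d}$. Letting $\kappa\to\infty$ slowly proves the claim.
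\end{proof}

\section{Discussion}

The ordering of limits in \eqref{eq:old} can be replaced by the single condition $\tau\ll\alpha\ll1$. At almost every frequency this condition is the same in all dimensions, and two weak derivatives in $L^p$, with $p\ge1$ and $p>d/2$, are enough. Theorem~\ref{thm:sharp} shows that bins proportional to $\tau$ fail even for a polynomial. For $d\ge3$ it also shows that the exponent $d/2$ cannot be lowered, and that an exceptional set of regular values must be allowed.

We have not decided the endpoint $p=d/2$ for $d\ge2$. There the stationary phase series still converges absolutely almost everywhere, but the factor $h^{d-2p}$ in our estimates no longer decays. Our proof also uses the smoothness of $\partial\Omega$, and we do not know whether Lipschitz domains can be allowed.

\appendix
\section{Proof of Lemmas}\label{app}

Summing Poincar\'e's inequality over concentric balls gives, for $f\in W^{1,1}_{\rm loc}$,
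\begin{equation}\label{eq:tele}
\fint_{B(x,r)}|f-f(x)|\lesssim\sum_{j\ge0}2^{-j}r\fint_{B(x,2^{-j}r)}|\nabla f| .
\end{equation}
Here $f(x)$ is the limit of the averages of $f$, which exists whenever the right side is finite.

\medskip\noindent\emph{1. Proof of Taylor Lemma}

Let $A=D^2S(x)$. Applying \eqref{eq:tele} to $s(y)-A(y-x)$ gives $\fint_{B(x,r)}|s(y)-s(x)-A(y-x)|\,dy=o(r)$. Applying it next to $S$ minus its quadratic Taylor polynomial shows that this difference has mean modulus $o(r^2)$ on $B(x,r)$. Rescaling proves the lemma. \qed

\medskip\noindent\emph{2. Proof of Density Lemma}

By \eqref{eq:tele}, $s$ is Lipschitz on each set $\mathcal L\cap\{\M|D^2S|\le j\}$. These sets exhaust $\mathcal L$, so $s$ maps null subsets of $\mathcal L$ to null sets.

We use the Lusin theorem for Sobolev functions \cite{CZ}: outside a set of arbitrarily small measure, $S$ and its first two derivatives agree with a $C^2$ function and its derivatives. Sard's theorem then gives $|s(\mathcal B)|=0$. Moreover, up to a null set, $\mathcal L\setminus\mathcal B$ is a countable disjoint union of sets $D_j$ with the following property. On $D_j$, the function $S$ agrees to second order with a $C^2$ function $\widetilde S_j$ whose gradient is a diffeomorphism on a ball containing $D_j$. Changing variables on each $D_j$ yields
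\[
\int_{\mathcal L\setminus\mathcal B}f\,dx=\int_{\R^d}\sum_kf(x_k)|c_k|^2\,du\qquad(f\ge0).
\]
This identifies $P$ and shows that the singular part of the law comes exactly from $\mathcal B$. The function $f=|\det D^2S|^{1/2}$ is integrable because $p\ge d/2$, and this choice gives $\sum_k|c_k|<\infty$ almost everywhere. The limit in \eqref{eq:density} is the differentiation theorem for measures.

Finally, let $y_j(u)$ be the local inverse of $\nabla\widetilde S_j$. The critical value $\widetilde S_j(y_j(u))-u\cdot y_j(u)$ is a $C^1$ function of $u$ with gradient $-y_j(u)$. Two $C^1$ functions have equal gradients almost everywhere on the set where they agree. Hence, for almost every $u$, distinct stationary points have distinct critical values. \qed

\medskip\noindent\emph{3. Proof of Square Function Lemma}

Let $Z(\xi)=\int\zeta(x)e^{-ix\cdot\xi}dx$, so that $Z(\xi)=1+O(|\xi|^3)$ near zero. Up to constants, $\e^{-2}(S-S_\e)$ and the components of $\e^{-1}(s-s_\e)$ are obtained from $\Delta S$ by multipliers $m(\e\xi)$, where
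\[
m(\xi)=\frac{1-Z(\xi)}{|\xi|^2}\qquad\text{or}\qquad m(\xi)=\frac{(1-Z(\xi))\xi_i}{|\xi|^2}.
\]
In both cases $|D^jm(\xi)|\lesssim_j|\xi|^{-j}\min(|\xi|,|\xi|^{-1})$. The dyadic sums $\sum_\e\pm m(\e\xi)$ therefore satisfy Mikhlin's condition uniformly in the signs. Khintchine's inequality shows that the square function in \eqref{eq:H} belongs to $L^p$. The remaining assertions follow from the maximal theorem in $L^p$ and $L^{p/q}$. \qed

\medskip\noindent\emph{4. Proof of Covering Lemma}

Assign to $x\in\mathcal L$ the largest dyadic $h\ge2$ such that
\[
\fint_{B(x,8\rho/h)}|D^2S|>h^{1-\theta},
\]
and assign $h=1$ if there is none. This is well defined because $\M|D^2S|(x)<\infty$. Property (a) follows from the definition of $H$.

By maximality, $r\fint_{B(x,r)}|D^2S|\lesssim\rho(r/\rho)^\theta$ for all $r\le4\rho/h$. Put $\ell_x(y)=S(x)+s(x)\cdot(y-x)$. Two applications of \eqref{eq:tele} give
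\begin{equation}\label{eq:osc}
\fint_{B(x,r)}|s-s(x)|\lesssim\rho,\qquad\fint_{B(x,r)}|S-\ell_x|\lesssim\rho r\qquad(r\le4\rho/h).
\end{equation}
For $x,x'$ as in (b), we have $S(x')-\ell_x(x')=\fint_{B(x',\rho/h)}(\ell_{x'}-\ell_x)$. The second bound in \eqref{eq:osc}, used at both points, proves (b).

For (c), take a maximal $\rho/h$-separated subset $\{z_i\}$ of $Z$. The balls $B(z_i,\rho/h)$ cover $Z$, and the balls $B(z_i,\rho/(2h))$ are disjoint. By \eqref{eq:osc}, at least half of each smaller ball lies in $Z^*$ if $C$ is large. By (a), $\omega\gtrsim h^{(1-\theta)q}$ on these balls. Adding their contributions to $\int_{Z^*}\omega$ gives the stated count. \qed

\medskip\noindent\emph{5. Proof of Interval Lemma}

For real $\mu\ne0$, put $I(\mu,v)=\int_\Omega e^{i\mu\varphi_v(x)}g(x,v)\,dx$. We first prove that
\begin{equation}\label{eq:energy}
\int|I(\mu,v)|^2dv\lesssim|\mu|^{-d}(1+\Lambda/|\mu|)^{d+1}\|b\|_2^2,
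\end{equation}
which implies (a). Write $g(x,v)=\int e^{iv\cdot\xi}\,\widehat g(x,\xi)\,d\xi$. Since $g$ is adapted,
\[
|\widehat g(x,\xi)|\lesssim b(x)\rho\rho'^{d-1}w_x(\xi)^{-2d-2},\qquad w_x(\xi)=1+\rho|\xi\cdot n(x)|+\rho'|\xi|.
\]
When $\rho'=\rho$, we take for $n$ any constant unit vector. Substituting $\xi=\mu(x-y)$ gives
\[
I(\mu,v)=\int e^{-i\mu v\cdot y}\Big[|\mu|^d\int_\Omega e^{i\mu S(x)}\,\widehat g\big(x,\mu(x-y)\big)\,dx\Big]dy .
\]
By Plancherel's theorem, it remains to apply Schur's test to the kernel
\[
|\mu|^d\rho\rho'^{d-1}w_x\big(\mu(x-y)\big)^{-2d-2},\qquad x\in\operatorname{supp}b .
\]
Its integral in $y$ is bounded. To estimate its integral in $x$, let $x_0$ be a point of $\operatorname{supp}b$ nearest to $y$. Then $|n(x)-n(x_0)|\lesssim|x-y|$. For $\xi=\mu(x-y)$, the condition $\Lambda\rho'^2\ge1$ gives $|\mu||x-y|^2\le(\Lambda/|\mu|)(\rho'|\xi|)^2$. Hence
\[
w_{x_0}(\xi)\lesssim(1+\Lambda/|\mu|)\,w_x(\xi)^2 .
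\]
The integral in $x$ is therefore $O((1+\Lambda/|\mu|)^{d+1})$, and \eqref{eq:energy} follows.

For (b), choose $k\in C_c^\infty(-1,1)$ such that $\widehat k(\mu)=\int e^{i\mu y}k(y)\,dy$ vanishes to order $d+1$ at zero and has no zero in $[1,4]$. The $(d+1)$st derivative of a narrow nonnegative bump will do. Put $k_\Lambda=\Lambda k(\Lambda\,\cdot)$, and let $m_v$ be the image of $1_\Omega\,g(x,v)\,dx$ under $\varphi_v$.

For $v\in V$, the function $m_v*k_\Lambda$ is supported in a set of measure $O(N/\Lambda)$. Its Fourier transform is $I(\mu,v)\widehat k(\mu/\Lambda)$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\sup_{\Lambda\le\lambda\le4\Lambda}|I(\lambda,v)|^2\lesssim\|m_v*k_\Lambda\|_1^2
\lesssim\frac N\Lambda\int_\R|I(\mu,v)|^2\,|\widehat k(\mu/\Lambda)|^2\,d\mu .
\]
Integrate over $V$ and use \eqref{eq:energy}. The vanishing of $\widehat k$ removes the singularity at $\mu=0$, and the result is $O(N\Lambda^{-d}\|b\|_2^2)$. This proves (b).

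If $g=g_\lambda$ depends on $\lambda$, write $g_\lambda=g_\Lambda+\int_\Lambda^\lambda\partial_\mu g_\mu\,d\mu$. Apply the result to each fixed amplitude and use Minkowski's inequality. \qed

\end{document}
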